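# Learning Abstract Models: A Short Proof of the Optimality Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning over abstract states can make exploration tractable when the concrete state space is huge. Liu et al. (2020) give a guarantee of this kind for their algorithm Absplore, using a concentration inequality, the simulation lemma, and an induction on subgraphs. We give a short proof that needs none of these. We count the manager's goals and then ask which states can still be unknown when no goal remains. This yields an exactly optimal policy, with an explicit bound that holds for every priority function. The printed bound needs one qualification. It holds verbatim when its parameter $p$ is the worst-case value supplied by the diameter assumption. For general $p$, we prove it after restoring an exponent dropped in the original derivation, and we show that no algorithm can meet the printed version.

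## 1 Introduction

An agent that can return to places it has already reached does not have to solve a long task by luck. It can go back to a familiar place, explore briefly, and learn to take one step further. Absplore (Liu et al., 2020) applies this idea to a set $\Phi$ of abstract states. A *manager* discovers transitions between them, and a *worker* turns the transitions into skills.

The main theorem of Liu et al. is Proposition 1 in their Appendix F. It states that, with probability at least $1-\eta$, the planned policy is $\epsilon$-optimal in the concrete Markov decision process (MDP) after

$$
O\big(|\Phi|^3(|\mathcal A|+\Lambda)+H\big)
\quad\text{timesteps, where}\quad
\Lambda=\frac{\log (K|\Phi|)+\log(1/\eta)}{\log(1/p)}. \tag{1}
$$

Here $\mathcal A$ is the set of concrete actions, and $H=d_{max}H_{worker}$ is the worker's longest horizon. The parameter $K$ bounds the number of neighbors of an abstract state, and $p$ is the chance that an exploratory rollout misses a given neighbor.

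The original proof tracks estimation errors and the number of visits to each state. Neither is necessary. Under the theorem's assumptions the estimated model is exact, and each episode can be charged to the one goal it serves. It remains only to show that exploration does not stop too early, and this follows by considering the nearest unknown state.

We obtain exact optimality after $|\Phi|^2\lceil\Lambda\rceil+|\Phi|^3B$ timesteps, where $B$ is the worker's cost per transition. Liu et al. take this cost to be $|\mathcal A|^H$. It appears as such in their inequality (3), but becomes $|\mathcal A|$ in the final substitution. Corollary 1 recovers (1) verbatim for the worst-case $p$, and with the exponent restored for every $p$. Appendix A shows that (1) is false if $p$ is read as the exact miss probability of the given MDP.

## 2 Abstract Markov Decision Processes

The *concrete MDP* is episodic, with states $\mathcal X$, actions $\mathcal A$, and start state $x_0$. A given map $\phi:\mathcal X\to\Phi$ assigns abstract states, and $s_0=\phi(x_0)$.

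Call $s'\ne s$ a *neighbor* of $s$ if one concrete step can lead from $s$ to $s'$ with positive probability. Call $s$ *reachable* if the directed neighbor graph has a path from $s_0$ to $s$. Under any policy, an episode almost surely ends in a reachable state.

The learned *abstract MDP* has three parts:

- **Abstract actions.** Each action $\mathrm{go}(s,s')$ runs a frozen skill of the worker.
- **Known set.** The set $\mathcal S$ consists of $s_0$ and all states to which a path of abstract actions leads from $s_0$.
- **Model.** The estimate $\hat P$ records the outcome frequencies of $N_{transition}\ge1$ runs of each frozen skill. The estimate $\hat R$ records the reward of one successful run.

We use two conventions that are implicit in the original proof, which navigates to an arbitrary known state and takes the reward collected on the way as the return. First, plans are not cut short: the horizon leaves room for any simple path of abstract actions followed by one exploration step. Second, an abstract policy may stop at any known state.

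## 3 Learning the Abstract MDP

We describe Absplore as it is modeled in the analysis of Liu et al. Write $N=N_{visit}$. The manager keeps a set of *candidate* transitions, initially empty, and has two kinds of *open goals*:

- a known state $s$ from which fewer than $N$ discovery rollouts have been made;
- a candidate $(s,s')$, with $s$ known, that has not yet been learned.

> **Algorithm 1: Manager.** While some goal is open, run the following episode.
>
> 1. Choose an open goal, $s$ or $(s,s')$, by any priority function.
> 2. Follow a simple path of abstract actions from $s_0$ to $s$.
> 3. If the goal is $s$, make one discovery rollout. The transitions it observes become candidates.
> 4. If the goal is $(s,s')$, give the worker one attempt at it. Once its skill has been frozen and evaluated, add $\mathrm{go}(s,s')$ and mark the candidate as learned.

A discovery rollout lasts $T_d\ge H_{worker}$ concrete steps. It repeatedly draws a uniform action and holds it for a uniform number of steps in $\{1,\dots,T_{repeat}\}$. It may also propose candidates that span up to $d_{max}$ observed transitions.

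As in the original count, a *timestep* is one call by the manager: an abstract action, a rollout, or a worker attempt. To count concrete actions instead, multiply by $\max(H,T_d)$. For fixed horizons this changes only the constant in (1).

## 4 Formal Analysis

**Notation.** Let $n=|\Phi|$ and $\eta\in(0,1)$. Let $\pi_t$ be an optimal policy of the estimated model after $t$ timesteps. Its expected return in the concrete MDP is $V^{\pi_t}(x_0)$, and the optimum over all concrete policies is $V^*(x_0)$. To exclude trivial cases, take $n,|\mathcal A|\ge2$ and $K\ge1$.

Call $p\in(0,1)$ a *miss bound* if, for every $s$ and every neighbor $s'$ of $s$, a rollout from $s$ fails to observe $(s,s')$ with probability at most $p$, given any earlier history.

**Assumptions.** All four assumptions come from Liu et al. They list the first three, and introduce the fourth in the proof of their Lemma 3.

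1. *Determinism.* Every learned action $\mathrm{go}(s,s')$, when run from $s$, ends in $s'$.
2. *Path independence.* Every trajectory from $x_0$ that ends in the abstract state $s$ has the same total reward, which we denote by $\rho(s)$.
3. *Diameter.* From any concrete state of $s$, and for any neighbor $s'$, some policy surely crosses $s$ and enters $s'$ within $H_{worker}$ steps.
4. *Worker.* Each candidate is learned after at most $B$ attempts.

Liu et al. assume that the worker is no slower than exhaustive search over action sequences of length $H$, so that $B=O(|\mathcal A|^H)$. They leave the cost of $N_{transition}$ out of their bound. Our $B$ includes the evaluation runs, and our proof allows $N_{transition}$ to be any positive constant. The concrete MDP may be stochastic, and rewards may have either sign.

**Main results.**

**Proposition 1.** *Under the assumptions, let $p$ be a miss bound and suppose that $np^N\le\eta$. Then, with probability at least $1-\eta$,*

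$$
V^{\pi_t}(x_0)=V^*(x_0)\qquad\text{for all } t\ge T:=n^2N+n^3B.
$$

Substituting the parameters of Liu et al. gives their theorem, for all $\epsilon\ge0$ at once.

**Corollary 1.** *Let $N=\lceil\Lambda\rceil$ and $B=O(|\mathcal A|^H)$.*

*(a) For every miss bound $p$, Proposition 1 applies with $T=O\big(n^3|\mathcal A|^H+n^2\Lambda\big)$.*

*(b) The value $p=1-(|\mathcal A|T_{repeat})^{-H}$ is always a miss bound, and for this value $T$ satisfies (1) as printed.*

In part (b), both $K\le n$ and $1/(1-p)$ are polynomial in $n$ and $|\mathcal A|$ for fixed $H$ and $T_{repeat}$. This is the polynomial dependence asserted in the original statement.

Proposition 1 rests on two lemmas.

**Lemma 1.** *The manager halts within $T$ timesteps.*

**Lemma 2.** *With probability at least $1-\eta$, every reachable state is known when the manager halts.*

*Proof of Proposition 1.* Let $t\ge T$. By Lemma 1 the manager has halted. Suppose that the event of Lemma 2 holds.

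By Assumptions 1 and 2, every run of $\mathrm{go}(s,s')$ ends in $s'$ and earns $\rho(s')-\rho(s)$, so $\hat P$ and $\hat R$ are exact. Thus a plan that stops at $s$ earns $\rho(s)$, both in the model and in the concrete MDP. Some plan stops at each known state, so $\pi_t$ earns $\max_{s\in\mathcal S}\rho(s)$.

Any concrete policy ends its episode in a reachable state, which lies in $\mathcal S$. By Assumption 2 it cannot earn more. ∎

**Proofs.**

*Proof of Lemma 1.* Each of the $n$ states is chosen as a goal at most $N$ times. Each of the at most $n^2$ candidates is chosen at most $B$ times. An episode consists of at most $n-1$ abstract actions and one further call. The total is at most $n(nN+n^2B)=T$. ∎

*Proof of Lemma 2.* For each reachable $s\ne s_0$, fix in advance its predecessor $u(s)$ on a shortest path from $s_0$ in the neighbor graph. Call $s$ *missed* if $N$ rollouts are made from $u(s)$ and none observes $(u(s),s)$. Each successive rollout fails with conditional probability at most $p$, so $s$ is missed with probability at most $p^N$. Hence some state is missed with probability at most $np^N\le\eta$.

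Suppose that some reachable state is unknown at the halt, and let $s$ be one nearest to $s_0$. Then $u(s)$ is known, so it has had its $N$ rollouts. If one of them had observed $(u(s),s)$, that candidate would be either learned, making $s$ known, or open, preventing the halt. So $s$ is missed. ∎

*Proof of Corollary 1.* (a) Since $N\ge\Lambda$, we have $np^N\le\eta/K\le\eta$. Now substitute $N\le\Lambda+1$ and the bound on $B$ into $T$.

(b) At each draw, a rollout picks duration one and the action prescribed by Assumption 3 with probability $1/(|\mathcal A|T_{repeat})$. At most $H_{worker}\le H$ such draws produce the desired transition, so $p$ is a miss bound. Since $p\ge1/2$,

$$
\log(1/p)\le(1-p)/p\le2|\mathcal A|^{-H}.
$$

The numerator of $\Lambda$ is at least $\log 2$, so $|\mathcal A|^H\le3\Lambda$. Part (a) now gives $T=O(n^3\Lambda)$. ∎

## 5 Related Work

The closest argument is that of Liu et al. (2020), and we know of no other proof of their theorem. We keep two of their ideas: the estimate $p^N$ for missing a transition, and the use of path independence to compare policies by their endpoints. Exactness of the model replaces their use of Hoeffding's inequality and the simulation lemma of Kearns & Singh (2002). This also removes the $\epsilon$-dependent sampling cost that their bound omits. Charging episodes to goals replaces their three-part sample count and its strong induction on subgraphs.

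The remaining ingredients are classical. Growing a known set and bounding exploration by counting go back to $E^3$ and R-max (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002). A union bound along a route fixed in advance is standard for probabilistic roadmaps (Kavraki et al., 1998). The function $\rho$ is a potential in the sense of Ng et al. (1999). Appendix A adapts the familiar combination lock (see, e.g., Krishnamurthy et al., 2016).

Go-Explore (Ecoffet et al., 2019) also returns before it explores, and Carlson (2026) bounds the coverage time of such an archive by a frontier argument. Lim & Auer (2012) and Tarbouriech et al. (2020) analyze incremental discovery in stochastic tabular MDPs. Cipollone et al. (2025) and Jonsson et al. (2026) prove sample complexity bounds for other hierarchical algorithms, under assumptions that allow stochastic high-level dynamics. Our proofs invoke none of these results.

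## 6 Conclusion

The guarantee for Absplore follows from a count of goals and one union bound, and it holds with $\epsilon=0$. As in the original analysis, the worker's ability to learn deterministic skills is an assumption. Its cost is absorbed by the worst-case discovery term, but must appear explicitly in a bound that uses the exact miss probability.

## A Limits of the Printed Bound

This appendix is not used in Section 4. It shows that $|\mathcal A|^H$ cannot be replaced by $|\mathcal A|$ in Corollary 1(a), because a transition can be easy to discover and hard to make reliable.

**Proposition 2.** *Fix an integer $h\ge3$, and set $H_{worker}=T_d=h$ and $d_{max}=1$. For every $\mathcal A$, there is a family of MDPs with $n=2$, $K=1$, and miss bound $1-1/(8h)$, together with a worker, such that:*

- *Assumptions 1–4 hold with $B=O(|\mathcal A|^2)$.*
- *For every learning algorithm and every $t$ with $t+1<|\mathcal A|^2/(8h)$, some member of the family has*

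$$
\Pr\big[V^{\pi_t}(x_0)\ge V^*(x_0)-\tfrac12\big]<\tfrac12 .
$$

Take $\epsilon=\eta=1/2$. With this miss bound or any smaller one, (1) promises $O(|\mathcal A|)$ timesteps, whereas $\Omega(|\mathcal A|^2)$ are needed.

*Proof.* Let $q=1/(8h)$, and let episodes last $2h$ concrete steps. The abstract state $s_0$ contains $x_0$ and a state $y_a$ for each $a\in\mathcal A$. The abstract state $s_1$ contains two absorbing states, $g$ and $g'$. Entering $s_1$ earns reward 1, and there is no other reward.

Each member of the family has a secret *key* $(a^*,b^*)\in\mathcal A^2$. Action $a$ leads from $x_0$ to $y_a$. Taking action $b$ at $y_a$ is a *guess* of $(a,b)$. A correct guess leads to $g$. A wrong guess leads to $g'$ with probability $q$, and back to $x_0$ otherwise.

Assumption 2 holds with $\rho(s_0)=0$ and $\rho(s_1)=1$. The skill that plays $a^*$ at $x_0$ and $b^*$ elsewhere surely enters $s_1$ within three steps from anywhere in $s_0$. This gives Assumption 3 and $V^*(x_0)=1$. A worker that tries each pair once identifies the key on seeing $g$, and can then freeze this skill. This gives Assumptions 1 and 4. Every rollout from $s_0$ makes a guess, so $1-q$ is a miss bound.

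Now draw the key uniformly. Run the learner for $t$ timesteps, and then run $\pi_t$ for one test episode. At most $(t+1)h$ guesses are made in total.

Couple this run with one in a keyless MDP, where every guess is treated as wrong, so that the two agree until the key is first guessed. The keyless run is independent of the key, so the key is guessed with probability at most $(t+1)h/|\mathcal A|^2$. The keyless test episode makes at most $h$ guesses, so it earns reward with probability at most $hq$. Therefore

$$
\mathbb E\big[V^{\pi_t}(x_0)\big]\le\frac{(t+1)h}{|\mathcal A|^2}+hq<\frac14 .
$$

The expectation is thus below $1/4$ for some fixed key. For that key, Markov's inequality gives $\Pr[V^{\pi_t}(x_0)\ge1/2]<1/2$. ∎
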